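# Discovering Correlated Features with a Number of Comparisons Independent of the Data Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In a "two-out-of-three" query, a crowd worker sees three examples and names a feature held by exactly two of them. Zou, Chaudhuri and Kalai showed that choosing such queries adaptively saves labor when the features are hierarchical or independent. We determine how much it saves when the features are arbitrarily correlated and the crowd is adversarial.

Suppose that each example has at most $w$ features. Consider a feature that, after any deletion of less than a $\gamma$ fraction of the data, is still the only valid answer for some triple whose members differ in at most $h$ other features. We discover it with $\mathrm{poly}(w)\binom{w+h}{h}^{O(1)}\gamma^{-2}$ adaptive queries, however many examples and features there are. For $h\ge7$ and small $\gamma$, this is optimal up to the constant in the exponent. Non-adaptive algorithms need $\Omega(4^w\gamma^{-3})$ queries already for $h=2$, and we characterize their cost by the Erdős–Rado sunflower function. Finally, $w^{O(w)}\tilde O(\gamma^{-2})$ queries yield a vocabulary in which every feature, discoverable or not, has a $\gamma$-accurate formula of size depending only on $w$.

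## 1 Introduction

People can name many features of a collection of images, but they tend to name the obvious ones again and again. Zou, Chaudhuri and Kalai [21] proposed to steer them with comparisons. A worker is shown three examples and asked for a feature common to exactly two. Each new feature is labeled on the data, and later triples are chosen so that known features are not valid answers.

Their analysis covers two models. On a binary hierarchy with $M$ features, adaptivity reduces the cost from $\Omega(M^3)$ queries to $M$. On $M$ independent features with unlimited data, it reduces an exponential cost to a linear one. As they point out, real features fit neither model, and the underlying question is when and why adaptivity helps. We answer this question without a model of how the features are generated.

| | tie | silk | striped | red | skinny |
|---|---|---|---|---|---|
| $x$ | 1 | 1 | 1 | 1 | 0 |
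| $y$ | 1 | 1 | 1 | 0 | 0 |
| $z$ | 1 | 1 | 0 | 0 | 1 |

*Figure 1: A witness for "striped." Its kernel is {tie, silk}, and its contrast is 2.*

A worker can be forced to name a feature only by a *witness*, a triple for which it is the sole valid answer. In a witness, every other feature holds for none, one or all of the examples (Figure 1). In other words, the remaining features of the three examples form a *sunflower*. We use three parameters:

- the *sparsity* $w$, which bounds the number of features of one example;
- the *contrast* $h\le3w$, which bounds the number of other features on which a witness's examples differ;
- the *robustness* $\gamma$, a lower bound on the fraction of examples that must be deleted to destroy all such witnesses.

Every feature that has a witness is covered by some choice of these parameters.

Our main result determines the worst-case number of queries needed to discover such a feature. For $w\ge10$, $7\le h\le3w$ and small $\gamma$, the adaptive and non-adaptive costs are, up to constant factors,

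$$T_{\rm ad}=\binom{w+h}{h}^{\Theta(1)}\gamma^{-2},\qquad T_{\rm na}=S(w)^{\Theta(1)}\gamma^{-3}$$

(Theorems 4.2, 4.4 and 5.1). Here $S(w)\ge2^w$ is the largest size of a sunflower-free family of $w$-sets. The upper bounds hold for every $\gamma$. Neither cost depends on the number $N$ of examples or the number $M$ of features.

Thus adaptivity always saves one power of $1/\gamma$, and it makes the dependence on $w$ subexponential exactly when $h=o(w)$. For example, **any feature that cannot be predicted from the other features with error below $\gamma$ is discovered in $O(w^4/\gamma^2)$ queries**, on every data set and against every crowd. In the other direction, some features have many witnesses and yet cost every adaptive algorithm exponentially many queries.

Avoiding known features is not enough to reach the polynomial bound (Proposition 4.3). Our algorithm repeatedly narrows its attention to examples that agree on a random selection of the features it has heard. We also give a simpler algorithm whose cost is linear in $M$ (Theorem 4.1). It is polynomial on both models of [21] and on their products. For features that have few witnesses or none, Theorem 6.1 shows that we can still discover enough other features to describe them.

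Section 2 reviews related work and Section 3 sets up the model. Sections 4 and 5 treat adaptive and non-adaptive algorithms. Section 6 concerns features that are not identifiable, and Section 7 compares query types.

## 2 Related work

Comparisons were used to elicit named attributes by Patterson and Hays [16] and by Cheng and Bernstein [7]. The query model and the notion of identifiability come from [21], which is the closest earlier work. We know of no previous bound for this model that allows arbitrary correlations and is independent of the size of the data.

Emamjomeh-Zadeh and Kempe [10] prove an adaptivity gap for learning a hierarchy from triples, and Arvanitakis et al. [5] extend it to quartets. Their queries return a local topology rather than a feature. In discriminative feature feedback [9], a teacher names a feature to explain a classification mistake. Sabato [20] gives a protocol in that supervised setting for collecting frequently named features. Our crowd may withhold a feature whenever another answer is valid.

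Erdős and Rado [11] conjectured that $S(w)=2^{O(w)}$. The bound $S(w)\le O(\log w)^w$ follows from [4, 17]. Costa and Della Fiore [8] report a proof of the conjecture in a recent preprint by OpenAI. With that result our non-adaptive cost reads $2^{\Theta(w)}\gamma^{-3}$. None of our proofs depends on it.

Several of our tools have antecedents. Random colorings are used as in color-coding [2] and in Alweiss's blow-ups of sunflowers [3], where the set system is known. Lemma 3.1 is an interactive use of the polynomial sparsification method of Jansen and Pieterse [13]. Dividing work among dyadic scales goes back to Levin [14], and our recursion resembles "go with the winners" [1]. The adaptive lower bounds encode constructions of Ruzsa and Szemerédi [19] and Fischer et al. [12] in sparse features. Section 6 combines a branching argument in the spirit of Razborov [18] with sample compression [15].

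## 3 Preliminaries and Definitions

A data set consists of a set $X$ of $N$ examples and an unknown family $\mathcal F$ of $M$ subsets of $X$, called features. We write $F(x)$ for the set of features containing $x$. Throughout, $|F(x)|\le w$ for all $x$. One may always take $w=M$. In constructions, features that coincide as sets are identified.

**Definition.** A feature *distinguishes* a triple if it holds for exactly two of its entries. A **2/3 query** on a triple returns a distinguishing feature, or NONE if there is none. A feature is *discovered* when it is returned.

As in [21], entries may repeat, each discovered feature is labeled correctly on all of $X$, and we count only 2/3 queries. The crowd may choose among valid answers in any way that does not depend on the algorithm's future coin flips. All our lower bounds use a *homogeneous* crowd, which returns the first valid answer in a fixed order that puts the target last.

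**Definition.** A **witness** for $f$ is a triple $(x_1,x_2,x_3)$ with $x_1,x_2\in f$ and $x_3\notin f$ that no other feature distinguishes. Its *kernel* $P_0$ is the set of features holding for all entries. Its *petal* $P_i$ is the set of features holding for entry $i$ only. Its **contrast** is $|P_1|+|P_2|+|P_3|$.

**Definition.** A feature is **$(\gamma,h)$-identifiable** if, after any deletion of fewer than $\gamma N$ examples, it has a witness of contrast at most $h$. It is **weakly $(\gamma,h)$-identifiable** if we require only that $P_1\cup P_2\cup P_3$ be a union of at most $h$ chains under inclusion in $X$.

Here are three examples.

1. The case $\gamma=1/N$, $h=3w$ is identifiability in the sense of [21].
2. Suppose every function of the other features mislabels $f$ on at least $\gamma N$ examples. After the deletion, some $x\in f$ and $z\notin f$ still agree on all other features, and $(x,x,z)$ is a witness. So $f$ is $(\gamma,0)$-identifiable. In large samples this covers independent features, and more generally any distribution in which each feature, given the rest, has probability bounded away from 0 and 1.
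3. In a proper binary feature tree with $n$ leaves, every feature has a witness [21, Proposition 4.1], and each petal is a chain. So every feature is weakly $(1/n,3)$-identifiable. This remains true in the Cartesian product of the tree with any other data set, since each copy of the tree contains a witness.

Let $T_{\rm ad}(w,h,\gamma)$ be the least query budget with which a randomized algorithm discovers each $(\gamma,h)$-identifiable feature with probability at least $1/2$, for all data sets and crowds. Define $T_{\rm na}$ likewise for algorithms that choose all their queries in advance. Each such feature has at least $\gamma N$ examples, so there are at most $w/\gamma$ of them. Hence $O(\log(w/\gamma\delta))$ repetitions discover all of them with probability $1-\delta$.

**Colorings.** For $0\le h\le3w$, put

$$\Lambda=(9+27w/h)^h,\qquad\text{with }\Lambda=1\text{ if }h=0.$$

Since $(1+w/h)^h\le\binom{w+h}{h}\le(e+ew/h)^h$, we have $\Lambda=\binom{w+h}{h}^{\Theta(1)}\le2^{O(w)}$. Also $\Lambda\ge w$ when $h\ge1$.

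Let $\theta=h/(3w+h)$. A *random coloring* independently gives each feature color 0 with probability $1-\theta$, and each of the colors $1,2,3$ with probability $\theta/3$. If we prescribe the colors of at most $3w$ features, at most $h$ of them nonzero, the prescription is met with probability at least

$$(1-\theta)^{3w}(\theta/3)^h\ge e^{-h}(\theta/3)^h\ge1/\Lambda.\tag{1}$$

**Mixed triples.** Greedy selection gives any (weakly) $(\gamma,h)$-identifiable feature at least $\gamma N/3$ pairwise disjoint witnesses of the required kind. For a family $\mathcal W$ of disjoint witnesses for $f$ and a nonempty $C\subseteq X$, let $\mathcal W(C)$ consist of those lying inside $C$. Define the density

$$b(C)=|\mathcal W(C)|/|C|\le1.$$

The *mixed triple* of $u^1,u^2,u^3\in\mathcal W$ takes its $i$th entry from the $i$th entry of $u^i$. It is always distinguished by $f$.

We use two subroutines.

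**Lemma 3.1 (Settle).** *Given $Y\subseteq X$, at most $|Y|^2$ queries return a set of features that distinguishes every triple from $Y$ that is distinguished by some member of $\mathcal F$.*

*Proof.* In $\mathbb F_3^{Y\times Y}$, associate $v_g=(g(a)g(b))_{a,b}$ with a feature $g$, and $\tau=e_{xy}+e_{yz}+e_{zx}$ with a triple $(x,y,z)$. If $g$ holds for $0,1,2,3$ entries, then $\langle\tau,v_g\rangle$ is $0,0,1,0$ respectively.

Let $V$ be spanned by the vectors of returned features, and $U$ by the vectors of triples answered NONE. While some triple has $\tau\perp V$ and $\tau\notin U$, query it. Each answer increases $\dim U+\dim V$, which is at most $|Y|^2$ because $U\perp V$. At the end, any triple not distinguished by a returned feature has $\tau\in U$, so no feature distinguishes it. ∎

For $0<\beta\le1$, the subroutine **Probe**$(C,\beta)$ draws $3\lceil16/\beta\rceil$ independent uniform examples from $C$ and runs Settle on them. It costs at most $q/\beta^2$ queries, where $q=51^2$.

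**Lemma 3.2 (Probe).** *If $b(C)\ge\beta/4$, there is an event of probability at least $0.94$ on which Probe returns a feature distinguishing the mixed triple of some $u^1,u^2,u^3$. Given this event, $u^1,u^2,u^3$ are independent and uniform in $\mathcal W(C)$.*

*Proof.* Divide the sample into three equal blocks. With probability at least $1-e^{-4}$, block $i$ contains the $i$th entry of a member of $\mathcal W(C)$. Let $u^i$ be the first member hit in this way, and apply Lemma 3.1. ∎

A *random cell* of a partition is one drawn with probability proportional to its size.

## 4 Adaptive discovery of correlated features

### 4.1 A bound linear in the number of features

The three examples of a witness agree on some features and differ on others. Our first algorithm guesses which known features to hold fixed.

> **Algorithm 1: Random Context**
>
> Set $\beta=\gamma/(6\Lambda)$ and repeat the following pass. Let $H$ be the set of features known when the pass begins. For each integer $j\ge0$ with $2^j\beta\le1$, perform $2^j$ independent trials:
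>
> 1. Color $H$ randomly. *Mark* $g\in H$ if every $g'\in H$ with $g'\supseteq g$ has color 0.
> 2. Partition $X$ by the values of the marked features, and draw a random cell $C$.
> 3. Run Probe$(C,2^j\beta)$.

**Theorem 4.1.** *Random Context discovers all weakly $(\gamma,h)$-identifiable features within $O(M\Lambda^2\gamma^{-2})$ queries in expectation.*

*Proof.* A pass costs $\sum_j2^jq/(2^j\beta)^2=O(\beta^{-2})$ queries. It suffices to show that, while some such feature $f$ is missing, a pass discovers a new feature with probability at least $1/3$.

Fix at least $\gamma N/3$ disjoint witnesses for $f$ whose petals are covered by $h$ chains. Say that a witness *fits* a coloring if the maximal members of $P_i\cap H$ have color $i$ for $i=1,2,3$, and all other members of $H$ holding for one of its entries have color 0. Features in different petals are incomparable, so there are at most $h$ of these maximal members. By (1), each witness fits with probability at least $1/\Lambda$. Let $\mathcal W$ consist of those that fit.

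For a witness in $\mathcal W$, no petal feature is marked, so the witness lies in one cell. Therefore $\mathbb E\,b(C)\ge\gamma/(3\Lambda)=2\beta$, over the coloring and the cell.

Consider a mixed triple from $\mathcal W(C)$, and suppose $g\in H$ holds for its entries $i\ne i'$. Every superset of $g$ in $H$ also holds for both, so its color lies in $\{0,i\}\cap\{0,i'\}=\{0\}$. Thus $g$ is marked and holds on all of $C$. It follows that no member of $H$ distinguishes the triple.

Call a trial at scale $j$ *good* if $2^j\beta\le b(C)<2^{j+1}\beta$. The expected number of good trials is at least $\mathbb E[b(C)\mathbf 1_{b(C)\ge\beta}]/(2\beta)\ge1/2$. By independence and Lemma 3.2, the pass returns a feature outside $H$ with probability at least $0.94(1-e^{-1/2})>1/3$. ∎

For uniform independent features and enough data, this recovers the $O(M)$ bound of [21]. For a product of any number of proper binary trees with at most $n$ leaves each, it gives $O(Mw^6n^2)$.

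### 4.2 A bound independent of the number of features

The number of nameable features may be far larger than the number held by any one example. The crowd can then keep supplying new features that are of no use for finding $f$. Our main theorem removes the dependence on $M$.

**Theorem 4.2 (Adaptive upper bound).** *For all $w\ge1$, $0\le h\le3w$ and $0<\gamma\le1$,*

$$T_{\rm ad}(w,h,\gamma)=O(w^4\Lambda^3\gamma^{-2}).$$

The algorithm follows one shrinking cell at a time. Inside the cell, mixed triples force the crowd to name either $f$ or a kernel feature shared by many witnesses. Kernels have fewer than $w$ features, so the crowd soon runs out of answers of the second kind.

The witnesses may, however, concentrate in a small cell that we are unlikely to follow. Such a cell has a high density of witnesses and is cheap to search. We therefore also try many cells recursively, each with a small budget.

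Set $R=96w^2$, $K=256R$ and $J=64K$. All recursive calls share one coloring, and the color of a feature is drawn when it is first returned.

> **Algorithm 2: Zoom$(C,\beta)$**
>
> Perform the following *descent* $J$ times.
>
> 1. Set $C_0=C$ and start an empty list.
> 2. For $t=1,\dots,R$:
>    - (a) Run Probe$(C_{t-1},\beta)$. Partition $C_{t-1}$ by the values of the returned features of color 0.
>    - (b) For each integer $j\ge0$ with $2^jK\beta\le1$, draw $2^j$ independent random cells $C'$ and add each pair $(C',2^jK\beta)$ to the list.
>    - (c) Let $C_t$ be a further independent random cell.
> 3. Run Zoom on every pair in the list.

A witness is *compatible* with a coloring if every feature in $P_i$ has color $i$, for $i=0,1,2,3$. Compatible witnesses for $f$ have two properties.

- **(P1)** A feature $g\ne f$ of color 0 is constant on each of them.
- **(P2)** If $g\ne f$ holds for entries $i\ne i'$ of the mixed triple of $u^1,u^2,u^3$, then $g$ has color 0 and lies in the kernels of $u^i$ and $u^{i'}$.

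The first is immediate. For the second, the color of $g$ lies in $\{0,i\}\cap\{0,i'\}$.

Appendix A proves the following lemma.

**Zoom Lemma.** *Zoom$(C,\beta)$ makes $O(w^4/\beta^2)$ queries. If a family of disjoint compatible witnesses for $f$ has $b(C)\ge\beta$, then Zoom discovers $f$ with probability at least $1/2$.*

*Proof of Theorem 4.2.* Fix at least $\gamma N/3$ disjoint witnesses of contrast at most $h$. By (1), the expected fraction compatible with a random coloring is at least $1/\Lambda$. This fraction is therefore at least $1/(2\Lambda)$ with probability at least $1/(2\Lambda)$. In that event the compatible witnesses have $b(X)\ge\gamma/(6\Lambda)$.

Run Zoom$(X,\gamma/(6\Lambda))$ with $\lceil4\Lambda\rceil$ independent colorings. The failure probability is at most $1/e$, and the cost is as claimed. ∎

The Adaptive Triple algorithm of [21] queries a uniformly random unresolved triple. It does not achieve this bound.

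**Proposition 4.3.** *Adaptive Triple, run on triples of distinct examples, can require $\Omega(2^{2w/3})$ queries to discover a $(1/3,0)$-identifiable feature with probability $1/2$.*

*Proof.* Take a complete binary tree of depth $w-1$ whose non-root nodes are features. Place a group of three examples under each bottom node, and let $f$ contain two from each group. The $N/3$ groups are witnesses for $f$. Every other triple of distinct examples is distinguished by a tree feature.

If $f$ is still missing before query $t$, the known features partition $X$ into at most $t$ cells, each of size at least 3. By convexity, at least $N^3/(27t^2)$ triples lie within cells, and all are unresolved. So query $t$ is a witness with probability at most $9t^2/N^2$. Summing over $t$ shows that $\Omega(N^{2/3})$ queries are needed, where $N=3\cdot2^{w-1}$. ∎

### 4.3 Lower bounds

The dependence on contrast and on robustness in Theorem 4.2 is necessary, and the two costs multiply.

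**Theorem 4.4 (Adaptive lower bound).** *There are absolute constants $c_1,c_2>0$ such that the following hold for $w\ge10$ and $7\le h\le3w$.*

1. *If $\gamma\le\exp(-c_2\sqrt{\log\Lambda})$, then $T_{\rm ad}(w,h,\gamma)\ge c_1\Lambda^{c_1}\gamma^{-2}$.*
2. *If $\gamma\le1/24$ and $h\ge c_2$, then $T_{\rm ad}(w,h,\gamma)\ge c_12^{c_1h/\log h}\gamma^{-2}$.*

*Both bounds hold even if the algorithm is given every feature except the target.*

In particular, when contrast is unrestricted, $2^{O(w)}\gamma^{-2}$ queries suffice and $2^{o(w)}\mathrm{poly}(1/\gamma)$ do not. The proof is in Appendix B.

## 5 Non-adaptive discovery

Three sets form a *sunflower* if no element lies in exactly two of them. Let $S(w)$ be the largest size of a family of $w$-element sets in which no three distinct members form a sunflower. Padding with private elements shows that the same bound applies to sets of size at most $w$.

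We recall two standard facts [11]. Choosing one element from each of $w$ pairs gives $S(w)\ge2^w$. Also $S(w)\le2wS(w-1)$, since a maximal disjoint subfamily has at most two members and its union meets every set.

**Theorem 5.1.** *For $w\ge4$, $2\le h\le3w$ and $\gamma\le1/3$,*

$$\Omega\big(S(w-3)^2\gamma^{-3}\big)\le T_{\rm na}(w,h,\gamma)\le O\big(\Lambda^3S(w)^2\gamma^{-3}\big).$$

*Uniformly random triples attain the upper bound.*

Since $\Lambda\le S(w)^{O(1)}$, this gives the formula in the introduction. For constant $h$, it determines the cost as $S(w)^2\gamma^{-3}$ up to a polynomial in $w$.

*Proof.* Write $S=S(w)$. We first show that three independent draws from any distribution on sets of size at most $w$ form a sunflower with probability at least $2/(9S^2)$. Make $3S$ draws. Any $2S+1$ of them include three equal sets or $S+1$ distinct sets, and hence a sunflower. Deleting one draw from each sunflower must therefore leave at most $2S$ draws. So there are at least $S$ sunflowers, and the probability is at least $S/\binom{3S}{3}\ge2/(9S^2)$.

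By (1), some coloring is compatible with a family of disjoint witnesses having $b(X)\ge\gamma/(3\Lambda)$. A uniform triple is a mixed triple of this family with probability $b(X)^3$, and the three witnesses are then independent and uniform. If their kernels form a sunflower, (P2) shows that the mixed triple is itself a witness. This proves the upper bound.

For the lower bound, take a sunflower-free family of $s=S(w-3)$ sets of size $w-3$, and regard their elements as features. For each set create a group of three examples with those features. Put two examples of each group in $f$, and give each of these two a private feature. Add one feature $g$ holding for all $3s$ examples. Finally, add featureless examples until $N=\lfloor s/\gamma\rfloor$.

The groups are $s\ge\gamma N$ disjoint witnesses of contrast 2. We claim that there are no others. The first two entries of a witness are distinct because of the private features, and the third belongs to a group because of $g$. The three underlying sets form a sunflower, so they cannot all be distinct. They have equal size, so if two coincide then all three do. This proves the claim.

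After a secret random permutation of the examples, each fixed query is a witness with probability at most $s/\binom N3$. The union bound requires $\binom N3/(2s)=\Omega(s^2\gamma^{-3})$ queries. ∎

## 6 Features that are not identifiable

A feature with no witness can be withheld forever. Even so, triples uncover the features needed to express it. The following theorem assumes nothing beyond sparsity.

**Theorem 6.1.** *Let $s=(2w)^w$. Run Settle on $n=O(s\gamma^{-1}\log(s/\gamma))$ independent uniform examples, at a cost of at most $n^2$ queries. With probability at least $1/2$, every $f\in\mathcal F$ agrees, on all but $\gamma N$ examples, with an OR of at most $s$ ANDs of discovered features.*

*Proof.* Let $Y$ be the sample, $G$ the set of discovered features, and $G(x)=F(x)\cap G$. Fix a feature $f$ that meets $Y$. Say that $A\subseteq G$ *covers* $x$ if $A\subseteq G(x)$.

We grow a tree of sets $A$ from the root $\emptyset$. A node is a leaf if it covers no example of $Y\setminus f$. Otherwise, fix a covered $z\in Y\setminus f$. We claim that some set $E$ of at most $2w$ features outside $A$ meets $G(y)$ for every covered $y\in Y\cap f$.

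If $G(z)\setminus A$ is not such a set, then some covered $x\in Y\cap f$ has $G(x)\cap G(z)=A$. Take $E=(G(x)\cup G(z))\setminus A$. For each covered $y\in Y\cap f$, Lemma 3.1 gives a member of $G$ distinguishing $(x,y,z)$. It is not in $A$, so it does not hold for both $x$ and $z$. It therefore lies in $E\cap G(y)$, proving the claim.

The children of $A$ are those sets $A\cup\{g\}$, $g\in E$, that cover some example of $Y\cap f$. The tree has depth at most $w$, and hence at most $s$ leaves. Every example of $Y\cap f$ is covered by a leaf. So the OR of the leaves agrees with $f$ on $Y$.

It remains to pass from $Y$ to $X$. Fix an ordering of each $F(x)$. Every leaf, and $\{f\}$ itself, is a subset of $F(y)$ for some sampled $y$. Thus $f$ and its formula are specified by $s+1$ positions in the sample and $s+1$ subsets of $\{1,\dots,w\}$. For a fixed specification, the remaining draws are independent of both. The probability that some specified formula agrees with its feature on $Y$ but has error above $\gamma$ is therefore at most

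$$(n2^w)^{s+1}(1-\gamma)^{n-s-1}.$$

For features missing $Y$, use the empty OR. At most $w/\gamma$ features have more than $\gamma N$ examples, and the probability that one of them misses $Y$ is at most $(w/\gamma)(1-\gamma)^n$. For the stated $n$, the two bounds sum to at most $1/2$. ∎

## 7 Other types of queries

Zou et al. also consider tags, pair queries and 1/3 queries. These ask for a feature held by exactly one of one, two or three displayed examples. None of them admits a version of Theorem 4.2.

**Proposition 7.1.** *There are data sets with $w=2$ and a $(1/4,3)$-identifiable feature that a homogeneous crowd never returns under tags, pair queries or 1/3 queries.*

*Proof.* Let $4\mid N$, give every example a private feature, and let $f$ contain half of the examples. There are $N/4$ disjoint witnesses of contrast 3. Whenever $f$ holds for exactly one displayed entry, so does that entry's private feature, which the crowd returns instead. ∎

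A constant number of 2/3 queries discovers this $f$. Asking for a *shared* feature is what makes the cost independent of the size of the data.

## 8 Discussion

Two effects account for the value of adaptivity. Restricting attention to a cell rich in witnesses saves a power of $1/\gamma$. Holding known features fixed saves the cost of meeting a sunflower by chance, which is about $S(w)^2$. What remains is the cost of guessing which features to let vary, and Theorem 4.4 shows that this cost cannot be avoided.

Our results concern query counts with correct labels. Labeling still takes work that grows with $N$, the constants in Zoom are large, and we have run no experiments. On a single binary tree, the specialized bound of $M$ queries in [21] is better than our general one. We leave open the best power of $w$ at constant contrast, and the exact dependence on $h$ when $\gamma$ is a fixed constant.

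## References

[1] D. Aldous and U. Vazirani. "Go with the winners" algorithms. FOCS, 1994.

[2] N. Alon, R. Yuster and U. Zwick. Color-coding. *J. ACM*, 1995.

[3] R. Alweiss. Set system blowups. arXiv:2003.11202.

[4] R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.

[5] D. Arvanitakis, V. Chatziafratis, Y. Luo and K. Makarychev. Optimal phylogenetic reconstruction from sampled quartets. arXiv:2604.17461.

[6] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.

[7] J. Cheng and M. Bernstein. Flock: Hybrid crowd-machine learning classifiers. CSCW, 2015.

[8] S. Costa and S. Della Fiore. Sunflowers and friends: New bounds via quasi-additivity. arXiv:2612.41326.

[9] S. Dasgupta, A. Dey, N. Roberts and S. Sabato. Learning from discriminative feature feedback. NeurIPS, 2018.

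[10] E. Emamjomeh-Zadeh and D. Kempe. Adaptive hierarchical clustering using ordinal queries. SODA, 2018.

[11] P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 1960.

[12] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky. Monotonicity testing over general poset domains. STOC, 2002.

[13] B. M. P. Jansen and A. Pieterse. Optimal sparsification for some binary CSPs using low-degree polynomials. arXiv:1606.03233.

[14] L. A. Levin. One-way functions and pseudorandom generators. *Combinatorica*, 1987.

[15] N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[16] G. Patterson and J. Hays. SUN attribute database: Discovering, annotating, and recognizing scene attributes. CVPR, 2012.

[17] A. Rao. Coding for sunflowers. *Discrete Analysis*, 2020.

[18] A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akad. Nauk SSSR*, 1985.

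[19] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18, 1978.

[20] S. Sabato. Improved robust algorithms for learning with discriminative feature feedback. arXiv:2209.03753.

[21] J. Y. Zou, K. Chaudhuri and A. T. Kalai. Crowdsourcing feature discovery via adaptively chosen comparisons. HCOMP, 2015. arXiv:1504.00064.

## Appendix A. Analysis of the Zoom algorithm

We prove both parts of the Zoom Lemma by induction on $\lfloor\log_2(1/\beta)\rfloor$. Every recursive call has parameter at least $K\beta$, and there are none when $K\beta>1$.

**Cost.** Put $A=2JRq=O(w^4)$. If each recursive call with parameter $\beta'$ costs at most $A/\beta'^2$, then the total is at most

$$JR\Big(\frac q{\beta^2}+\sum_{j\ge0}\frac{2^jA}{(2^jK\beta)^2}\Big)=\frac{A}{2\beta^2}+\frac{2JR}{K^2}\cdot\frac A{\beta^2}=\frac A{\beta^2}.$$

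For correctness, we show that each descent, together with its recursive calls, discovers $f$ with probability at least $1/(64K)$, whatever happened before it. All $J$ descents then fail with probability at most $1/e$.

**Step 1: One round makes progress.** Let $\delta=1/(12w)$, and suppose that $D=C_{t-1}$ has $b(D)\ge\beta/4$. Let $p_g$ be the fraction of $\mathcal W(D)$ having $g$ in its kernel. Call $g$ *useful* if it has color 0, does not contain $D$, and has $p_g\ge\delta$.

We claim that Probe returns $f$ or a useful feature with probability at least $1/2$. Take the witnesses $u^1,u^2,u^3$ of Lemma 3.2. Since $\sum_gp_g\le w$, the probability that two of their kernels share a feature with $p_g<\delta$ is at most

$$3\sum_{g:\,p_g<\delta}p_g^2\le3\delta w=\tfrac14.$$

Otherwise, (P2) shows that every feature other than $f$ that distinguishes the mixed triple is useful. The claim follows because $0.94\cdot\frac34>\frac12$.

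**Step 2: A change of measure.** Let $Z_t=b(C_t)/b(C_0)$. We analyze the descent up to the first round $\sigma$ in which one of the following occurs:

- *found*: Probe returns $f$, in which case we stop before any cells are drawn and set $Z_\sigma=Z_{\sigma-1}$;
- *high*: $Z_\sigma\ge K$;
- *low*: $Z_\sigma<1/4$.

If none occurs, set $\sigma=R$. By (P1), a partition made before $f$ is returned splits no witness. Hence the stopped process $Z_t$ is a martingale under the law $\mathbb P$ of the algorithm.

Define a second law $\mathbb P^*$ by changing only step 2(c): choose the cell $C'$ with probability $|\mathcal W(C')|/|\mathcal W(C_{t-1})|$. The crowd's strategy is unchanged. The likelihood ratios telescope, so for every event $E$ determined by the stopped history,

$$\mathbb P^*(E)=\mathbb E[Z_\sigma\mathbf 1_E].$$

In particular,

$$\mathbb P^*(\text{low})\le\tfrac14,\qquad\mathbb P(\text{found})\ge\mathbb P^*(\text{found})/K.\tag{2}$$

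**Step 3: The descent usually stops early under $\mathbb P^*$.** Let $k(D)$ be the average, over $\mathcal W(D)$, of the number of kernel features that do not contain $D$. Put $\Phi_t=1+k(C_t)$, except that $\Phi_t=0$ once $f$ is found. Then $0\le\Phi_t\le w$.

Under $\mathbb P^*$, the next cell is the cell of a uniform member of $\mathcal W(C_{t-1})$. A kernel feature that contains $C_{t-1}$ also contains that cell. A returned useful feature contains the new cell of each witness that has it in its kernel. So, given the partition, the expectation of $\Phi_t$ is at most $\Phi_{t-1}$. It is at most $\Phi_{t-1}-\delta$ if $f$ or a useful feature was returned.

Every round $t\le\sigma$ starts with $b(C_{t-1})\ge\beta/4$. By Step 1, each such round decreases $\Phi$ by at least $\delta/2$ in expectation. Hence $\mathbb E^*\sigma\le2w/\delta=R/4$. By Markov's inequality, the probability that none of the three events occurs is at most $1/4$. Together with (2), this gives

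$$\mathbb P^*(\text{found})+\mathbb P^*(\text{high})\ge\tfrac12.\tag{3}$$

**Step 4: The list catches dense cells.** Consider a round $t\le\sigma$ in which $f$ is not returned. Call a pair $(C',2^jK\beta)$ listed in this round *good* if

$$2^jK\le b(C')/b(C_0)<2^{j+1}K.$$

A good pair has $b(C')\ge2^jK\beta$, so the induction hypothesis applies to it. Every cell with $b(C')\ge Kb(C_0)$ satisfies the displayed condition for exactly one $j\ge0$. The algorithm uses that scale, because $2^jK\beta\le b(C')\le1$.

Condition on the history through step 2(a) of round $t$, and let $\rho_t$ be the conditional expectation of $Z_t\mathbf 1_{Z_t\ge K}$. Then $\rho_t\le Z_{t-1}<K$. The expected number $\lambda_t$ of good pairs listed in this round lies between $\rho_t/(2K)$ and $\rho_t/K<1$.

Let $I_t$ indicate that at least one good pair is listed. The draws are independent, so the conditional mean of $I_t$ is at least $1-e^{-\lambda_t}\ge\lambda_t/2$. Thus this mean lies between $\rho_t/(4K)$ and $\rho_t/K$. Set $I_t=\rho_t=0$ in all other rounds, and let $I=\sum_tI_t$. Then

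$$\mathbb E I\ge\frac{\mathbb E[Z_\sigma\mathbf 1_{\rm high}]}{4K}=\frac{\mathbb P^*(\text{high})}{4K}.$$

Given the history through the end of a round $t<\sigma$, the upper bound on the conditional means and the martingale property show that $\sum_{t'>t}I_{t'}$ has expectation at most $Z_t/K<1$. For $t=\sigma$ this sum is zero. Conditioning on the first round with $I_t=1$ gives $\mathbb EI\le2\,\mathbb P(I\ge1)$. Hence the list contains a good pair with probability at least $\mathbb P^*(\text{high})/(8K)$.

The recursive call on the first good pair discovers $f$ with probability at least $1/2$. By (2) and (3), the descent succeeds with probability at least

$$\max\Big\{\frac{\mathbb P^*(\text{found})}K,\ \frac{\mathbb P^*(\text{high})}{16K}\Big\}\ge\frac1{64K}.\qquad∎$$

## Appendix B. Analysis of the adaptive lower bounds

In both constructions we fix the examples and a family of *background* features, and add one random target $f$. Suppose each fixed triple is a witness for $f$, up to reordering, with probability at most $\varepsilon$. Then $1/(2\varepsilon)$ queries are necessary. To see this, fix the algorithm's coins and run it on the background alone. Adding $f$ at the end of the crowd's order changes no answer until a witness is queried, so the union bound applies to this fixed sequence of queries.

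Both constructions have three kinds of examples, denoted $x$, $y$ and $z$. The $x$-examples come in $L$ copies, as do the $y$-examples. The background includes *tags*: one feature for all $x$-examples, one for all $y$-examples, and one for each of the $2L$ copies. The target lies in the union of one $x$-copy and one $y$-copy.

In each case the background will distinguish every triple within a single copy whose entries are not all equal. It follows that **a witness has one example of each kind.** Indeed, if its two members of $f$ have the same kind, the copy tag forces the third entry into their copy, which is impossible. If they have different kinds, the kind tags force the third entry to be a $z$-example.

### B.1 Proof of Theorem 4.4, part 1

Put

$$k=\max\{1,\lfloor h/30\rfloor\},\qquad m=\lfloor(w-3)/(3k)\rfloor,\qquad n=m^k.$$

The hypotheses give $m\ge2$, $3mk+3\le w$, $3k+4\le h$ and $\log n=\Theta(\log\Lambda)$. Write elements of $\mathbb Z_n$ with $k$ digits in base $m$.

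Behrend's theorem [6] gives a set $B\subseteq\{1,\dots,\lfloor n/2\rfloor\}$ with no nontrivial three-term arithmetic progression and with $|B|=\eta n$, where $\eta\ge\exp(-O(\sqrt{\log n}))$. Sums of two members of $B$ lie in $[2,n]$. So for members of $B$, the congruence $s+s'\equiv2s''\pmod n$ implies $s=s'=s''$. For large enough $c_2$ we have $\gamma\le\eta/3$. Set $L=\lfloor\eta/(3\gamma)\rfloor$.

**Examples and background.** For $i,j\in\{1,\dots,L\}$ and $p,q,r\in\mathbb Z_n$, the examples are

$$x_i(p,q),\qquad y_j(q,r),\qquad z(r,p)\ \text{ with }r-p\in\{2s:s\in B\}.$$

Thus $N\le3Ln^2$, and each example has two of the three named coordinates $p,q,r$.

For each coordinate name, digit position $d$ and digit value $v$, add a *digit feature*. It holds for all examples except those that have this coordinate and whose $d$th digit in it is $v$. Counting the tags and the target, each example has at most $3mk+3\le w$ features.

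If three examples in one copy are not all equal, some digit value occurs exactly once among them in some position of some coordinate. The corresponding feature distinguishes them, as required. For a triple with one example of each kind, no background feature distinguishes it if and only if the shared coordinates agree. Such a triple has the form

$$\big(x_i(p,q),\ y_j(q,r),\ z(r,p)\big).\tag{4}$$

At most $3k$ digit features and four tags hold for exactly one of its entries.

**The target.** Choose $i$, $j$ and $u\in\mathbb Z_n$ uniformly, and put

$$f=\{x_i(p,q):q-p-u\in B\}\cup\{y_j(q,r):r-q+u\in B\}.$$

For each $p\in\mathbb Z_n$ and $s\in B$, taking $q=p+u+s$ and $r=p+2s$ in (4) gives a witness. Each of its entries determines $(p,s)$. So there are $\eta n^2\ge\gamma N$ disjoint witnesses, and $f$ is $(\gamma,h)$-identifiable.

Conversely, suppose (4) is a witness. Then $s=q-p-u$ and $s'=r-q+u$ lie in $B$, and $s+s'\equiv r-p\equiv2s''$ for a unique $s''\in B$. Hence $s=s''$ and $u=q-p-s''$. The triple therefore determines $(i,j,u)$, and we may take $\varepsilon=1/(L^2n)$. The number of queries is at least

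$$\frac{L^2n}{2}\ge\frac{\eta^2n}{72\gamma^2}=\Omega\big(\sqrt n\,\gamma^{-2}\big).$$

Since $n=\Lambda^{\Theta(1)}$, this proves part 1. ∎

### B.2 Proof of Theorem 4.4, part 2

Let $n$ be even and $L=\lfloor1/(24\gamma)\rfloor$. The examples are $x_i(a)$ and $y_j(b)$ for $a,b\in\mathbb Z_{4n}^n$, together with $(4n)^n$ featureless $z$-examples. Thus $N\le3L(4n)^n$.

**Background.** Encode the vectors in binary. For each of the kinds $x$ and $y$, each bit position and each bit value, add a feature holding for the examples of that kind with that bit value. These features distinguish every triple within one copy whose entries are not all equal.

Choose sets $E(v)\subseteq\{1,\dots,\ell\}$, for $v\in\mathbb Z_{4n}$, such that none is contained in the union of two others. Uniform random sets fail with probability at most $(4n)^3(7/8)^\ell$, so we may take $\ell=O(\log n)$. For each coordinate $d\le n$ and each $e\le\ell$, add a feature that holds

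- for $x_i(a)$ when $e\notin E(a_d-1)\cup E(a_d+1)$, and
- for $y_j(b)$ when $e\in E(b_d)$.

Then $x_i(a)$ and $y_j(b)$ share no background feature exactly when $b-a\in\{-1,1\}^n$.

Each example has $O(n\log n)$ features, including the target. Choose $n=\Theta(h/\log h)$ so that this number is at most $h/3\le w$. Every witness then has contrast at most $h$.

**The target.** Choose $i$, $j$ and $u\in\{-1,1\}^n$ uniformly. With inner products taken modulo $4n$, put

$$f=\{x_i(a):u\cdot a\in[0,n/2)\}\cup\{y_j(b):u\cdot b\in[n,3n/2)\}.$$

Match each $x_i(a)\in f$ with $y_j(a+u)$ and with its own $z$-example. This gives $(4n)^n/8\ge\gamma N$ disjoint witnesses.

Conversely, a witness containing $x_i(a)$ and $y_j(b)$ has $v=b-a\in\{-1,1\}^n$. The integer $u\cdot v$ lies in $[-n,n]$ and is congruent to a number in $(n/2,3n/2)$, so $u\cdot v>n/2$. For a fixed triple, Hoeffding's inequality bounds the probability of this by $e^{-n/8}$. The triple must also lie in the chosen copies. We may therefore take $\varepsilon=L^{-2}e^{-n/8}$, and $\Omega(e^{n/8}\gamma^{-2})$ queries are necessary. ∎
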